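# Critical drifts and the limits of importance sampling for heavy-tailed knock-in events

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a random walk with drift $\mu>0$ whose increments have a density that is regularly varying on the left, and regularly varying right and left tails with indices $\alpha,\beta>2$. We study the event that, in $n$ steps, the walk passes alternately below and above $2m$ prescribed levels of order $n$ and ends above the last one. The case $m=1$ describes a knock-in option. The available efficiency results exclude the critical drifts, at which the number of large jumps needed for the event changes. For fixed $m$, we find the order of the probability uniformly over compact sets of rescaled levels, critical cases included, and deduce two lower bounds. First, if $m<\alpha-1$ and the absolute levels sum to $\mu n$, every state-dependent mixture of half-line conditionings has relative second moment at least of order $n^{m/2}$. Second, suppose that a single, arbitrary change of measure must serve a cube of levels whose interior meets this critical hyperplane. Its best possible worst-case relative second moment has order $n^{m-1/2}(\log n)^{m+1/2}$ if $m<\alpha-1$, and $(nP(X_1>n))^{-1+1/(2m)}$ if $m>\alpha-1$. We also construct an estimator of linear cost that is strongly efficient for every fixed vector of rescaled levels, critical or not.

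*Keywords:* Importance sampling; regular variation; random walk; knock-in option; critical drift; lower bound; strong efficiency

2020 Mathematics Subject Classification: Primary 65C05; 60G50. Secondary 60F10

## 1. Introduction

The purpose of this paper is to find where importance sampling based on large jumps stops being efficient for path-dependent events of heavy-tailed random walks. An unbiased estimator is called strongly efficient if its second moment stays within a constant factor of its squared mean as the event becomes rare.

A regularly varying walk typically realizes a large deviation through a few increments of macroscopic size; see Hult *et al.* (2005) and Rhee *et al.* (2019). Efficient samplers imitate this by occasionally conditioning an increment to pass a threshold. Dupuis *et al.* (2007) introduced such mixtures for sums of fixed length. Blanchet and Liu (2008) extended them to long walks $S_n=X_1+\dots+X_n$ and applied them to the knock-in probability

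$$P\Big(\min_{k\le n}S_k\le -n\eta_-,\ S_n>n\eta_+\Big),\qquad \eta_-,\eta_+>0. \tag{1}$$

Let $F$ be the distribution function of the increments, $\bar F=1-F$, and $\mu=EX_1$. Blanchet and Liu treat $0\le\mu<\eta_-+\eta_+$, where two jumps are needed and (1) has order $n^2F(-n)\bar F(n)$. They point out that for $\mu>\eta_-+\eta_+$ the order should be $nF(-n)$, that of one jump. They do not discuss the value $\mu=\eta_-+\eta_+$.

The later general theory leaves this value out too. The sharp asymptotics of Rhee *et al.* (2019) and the samplers of Chen *et al.* (2019) and Wang and Rhee (2023) require the event to be bounded away from the paths with a cheaper set of jumps. At the critical drift that distance is zero. The scheme of Chen *et al.* has the attractive feature that its change of measure depends on the event only through jump counts and rough thresholds. It is natural to ask whether better tuning would extend any of these samplers to the critical case. We show that it would not.

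To describe the results, assume that $\mu>0$, that the variance is 1, and that the right and left tails are regularly varying with indices $\alpha,\beta>2$. Assume also that there is a density $f$ which is regularly varying at $-\infty$, as for a shifted and scaled Student distribution. We consider (1) together with its $m$-fold version, in which the walk must fall below $-a_1$, rise above $b_1$, fall below $-a_2$, and so on, and end above $b_m$. All the $a_i$ and $b_i$ are positive and of order $n$.

Theorem 1 gives the order of this probability uniformly in the levels. When the levels sum to $\mu n$, the order is

$$(nF(-n))^m\,\big(n^{-m}+n\bar F(n)\big).$$

For $m<\alpha-1$ the first term dominates. It comes from $m$ jumps whose times and sizes are confined to windows of width $\sqrt n$, and Theorem 2 supplies the exact constant. In particular, at $\mu=\eta_-+\eta_+$ the probability (1) is asymptotic to $\beta F(-n\eta_-)/(4\mu\eta_-)$, which lies strictly between the two neighboring orders. For $m>\alpha-1$, such precision costs more than an additional jump.

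These windows limit what importance sampling can do. For (1) at the critical drift, Theorem 3 shows that every mixture of half-line conditionings has relative second moment at least $c\sqrt n$. This holds for any number of components and any dependence on the past. Theorem 4 places no restriction on the change of measure, but asks it to serve a whole square of barriers and strikes whose interior meets the critical line. The optimal worst-case relative second moment is then of exact order $\sqrt n(\log n)^{3/2}$. Both theorems have versions for general $m$, with a change of regime at $m=\alpha-1$. Finally, Theorem 5 shows that a sampler which knows the levels and conditions on bounded intervals recovers strong efficiency at cost $O(n)$. Negative drifts are not treated.

Central limit fluctuations are known to matter at the boundary between two jump counts in other models. See Chakrabarty (2012) for truncated sums and Blanchet and Murthy (2015) for the half-loaded two-server queue. Bassamboo *et al.* (2007) proved lower bounds for heavy-tailed importance sampling, for state-independent samplers. Glasserman and Juneja (2008) studied one change of measure for many thresholds in the light-tailed case. Our algorithm borrows two known devices. One is to handle the large increment conditionally on all the others, as in Asmussen and Kroese (2006). The other is to estimate dominant and residual parts separately, as in Murthy *et al.* (2014).

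Our strategy is to generate the path out of chronological order. We first generate the increments with which the walk drifts upwards. These determine a budget, against which every delay and every undershoot of a lower level is charged. Given the budget, each downward passage can be analyzed, or simulated, separately.

Section 2 fixes notation and collects preliminary estimates. Section 3 contains the large deviations results. The two lower bounds are proved in Sections 4 and 5, and the algorithm is given in Section 6.

## 2. The model and some preliminary estimates

Throughout, $X,X_1,X_2,\dots$ are independent and identically distributed (i.i.d.) with mean $\mu>0$, variance 1, and density $f$. We assume that $\bar F(x)$ and $f(-x)$ are regularly varying as $x\to\infty$, with indices $-\alpha$ and $-\beta-1$, where $\alpha,\beta>2$. Thus $xf(-x)\sim\beta F(-x)$. We write $F\{I\}=P(X\in I)$.

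Fix an integer $m\ge1$ and $0<\eta_0<\eta_1$, and put $\mathcal L_n=[\eta_0n,\eta_1n]^{2m}$. For $\ell=(a_1,b_1,\dots,a_m,b_m)\in\mathcal L_n$, let $A_n(\ell)$ be the event that there are times $0<s_1<t_1<\dots<s_m<t_m=n$ with

$$S_{s_i}\le-a_i,\qquad S_{t_i}>b_i,\qquad 1\le i\le m.$$

Set $u_n(\ell)=P(A_n(\ell))$, and let $|\ell|$ be the sum of the coordinates of $\ell$.

All estimates are for sufficiently large $n$. Positive constants $c,C$ may change from line to line, and do not depend on $n$ or $\ell\in\mathcal L_n$. We write $x\asymp y$ for $cy\le x\le Cy$.

We use three classical results. Let $\bar\Phi$ be the standard normal tail. A. V. Nagaev's theorem (see Nagaev (1979, Theorem 1.9)), together with the central limit theorem for $x\le\sqrt n$, gives

$$P(S_n-\mu n>x)\asymp\nu_n(x):=\bar\Phi(x/\sqrt n)+n\bar F(x\vee\sqrt n),\qquad x\in\mathbb R. \tag{2}$$

The second result is the maximal form of the inequality of Fuk and Nagaev (1971). For i.i.d. $\xi_i$ with mean 0 and variance 1,

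$$P\Big(\max_{k\le n}\sum_{i\le k}\min(\xi_i,y)\ge x\Big)\le\Big(\frac{en}{xy}\Big)^{x/y},\qquad x,y>0. \tag{3}$$

The third is due to Feller (1943). A sum of independent centered variables with total variance $v^2$, each bounded in absolute value by $\lambda v$, exceeds $zv$ with probability $(1+o(1))\bar\Phi(z)$, provided that $z\ge0$ and $\lambda(1+z^3)\to0$.

Fix $\rho\in(2,\alpha\wedge\beta)$ and put $d_n=n^{1/\rho}$. The event $\{\max_{k\le n}|X_k|\le d_n\}$ has probability $1-o(1)$. Conditioning on it shifts the mean of $S_n$ by $O(d_n)$ and multiplies its variance by $1+O(d_n^{2-\rho})$. Hence, for each fixed $K$,

$$P\Big(S_n-\mu n>x,\ \max_{k\le n}|X_k|\le d_n\Big)\ge c\,\bar\Phi(x/\sqrt n),\qquad x\le K\sqrt{n\log n}. \tag{4}$$

If $K$ is large, the second term of $\nu_n(x)$ dominates for $x>K\sqrt{n\log n}$. Treating the two ranges separately, we also obtain

$$\nu_n(x+md_n)\ge c\,\nu_n(x),\qquad x\in\mathbb R. \tag{5}$$

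Our results are expressed through the truncated moment

$$G_n(\Delta)=E\Big[\min\Big(1,\frac{(S_n-\mu n-\Delta)^+}{n}\Big)^{2m}\Big]$$

and the scale

$$w_n=\max\big(\sqrt n,\ n(n\bar F(n))^{1/(2m)}\big)=o(n).$$

For large $n$, the first entry is the maximum if $m<\alpha-1$, and the second is if $m>\alpha-1$.

**Lemma 1.** *Fix $K>0$. The following hold for $|\Delta|\le Kn$, with constants that may depend on $K$.*

(i) *$G_n(\Delta)\ge c\,n\bar F(n)$.*

(ii) *If $\Delta\le0$, or if $m>\alpha-1$, then $G_n(\Delta)\asymp((\Delta^-+w_n)/n)^{2m}$, where $\Delta^-=\max(-\Delta,0)$.*

(iii) *If $m<\alpha-1$, there is $c_1>0$ such that*
$$G_n(z\sqrt n)\asymp n^{-m}(1+z)^{-2m-1}e^{-z^2/2},\qquad 0\le z\le c_1\sqrt{\log n}.$$

(iv) *Let $m\neq\alpha-1$. With $C_1$ a large constant, put*
$$(\omega_n,\Omega_n)=\begin{cases}\big(\sqrt{n/\log n},\ C_1\sqrt{n\log n}\big),&m<\alpha-1,\\ (w_n,\ w_n),&m>\alpha-1.\end{cases}$$
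*Then $G_n(\Delta-t)\le CG_n(\Delta)$ if $0\le t\le K\omega_n$, and also if $|\Delta|\ge\Omega_n$ and $0\le t\le|\Delta|/2$.*

*Proof.* By (2),

$$G_n(\Delta)\asymp n^{-2m}\int_0^n t^{2m-1}\nu_n(\Delta+t)\,dt=\Gamma_n(\Delta)+\Pi_n(\Delta), \tag{6}$$

where $\Gamma_n$ comes from the Gaussian term of $\nu_n$ and $\Pi_n$ from the other term. With $z=\Delta/\sqrt n$, the usual bounds on $\bar\Phi$ give

$$n^m\Gamma_n(\Delta)\asymp\begin{cases}(1+|z|)^{2m},&z\le0,\\ (1+z)^{-2m-1}e^{-z^2/2},&z\ge0.\end{cases} \tag{7}$$

Regular variation gives $\Pi_n(\Delta)\ge cn\bar F(n)$, which proves (i). It also gives

$$\Pi_n(\Delta-t)\le C\,\Pi_n(\Delta),\qquad 0\le t\le K\sqrt n+\Delta^+/2. \tag{8}$$

Moreover,

$$\Pi_n(0)\le n^{-m+1-\alpha/2+o(1)}+Cn\bar F(n). \tag{9}$$

Indeed, the first term bounds the part of the integral with $t\le\sqrt n$, and it bounds the remaining part if $2m\le\alpha$. If $2m>\alpha$, Karamata's theorem bounds the remaining part by the second term.

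It follows that $G_n(0)\asymp(w_n/n)^{2m}$. By definition, $G_n(\Delta)\le C(G_n(0)+(\Delta^-/n)^{2m})$. This is the upper bound in (ii), and the lower bound follows from (i) and (7).

If $m<\alpha-1$, then (9) shows that $\Pi_n(\Delta)\le n^{-m-c}$ for $\Delta\ge0$, which proves (iii).

For $m>\alpha-1$, part (iv) follows from (ii). Let $m<\alpha-1$. If $\Delta\le-\Omega_n$, use (ii) again. If $\Delta\ge\Omega_n$ and $C_1$ is large, then $\Gamma_n(\Delta/2)\le n\bar F(n)$, and the claim follows from (i) and (8). If $|\Delta|\le\Omega_n$, a shift by at most $K\omega_n$ changes $z^2$ by $O(1)$, so (7) and (8) apply. ∎

## 3. Large deviations at and near critical drifts

Put $\sigma_0=0$ and

$$\tau_i=\inf\{k>\sigma_{i-1}:S_k\le-a_i\},\qquad \sigma_i=\inf\{k>\tau_i:S_k>b_i\}.$$

The steps in $(\sigma_{i-1},\tau_i]$ form the $i$th *descent*, and those in $(\tau_i,\sigma_i]$ form the $i$th *climb*. We call both *phases*, and denote their lengths by $T_i$ and $T_i'$. The *undershoot* is $O_i=-a_i-S_{\tau_i}$.

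We have $A_n(\ell)=\{\sigma_m\le n,\ S_n>b_m\}$. By the law of large numbers, $c_*:=\inf_{k\ge0}P(S_k\ge\mu k/2)>0$. Hence

$$u_n(\ell)\ge c_*P(\sigma_m\le n). \tag{10}$$

A descent needs a jump, whereas a climb can be made either by a jump or by the drift. If $J\subset\{1,\dots,m\}$ is the set of climbs made by jumps, the drift falls short of what the other climbs require by

$$\Delta_J=g(J)-\mu n,\qquad\text{where } g(J)=\sum_{i\notin J}(a_i+b_i).$$

The usual cost of $m$ downward and $j$ upward jumps is

$$\kappa_j=(n^2f(-n))^m(n\bar F(n))^j.$$

**Theorem 1.** *Uniformly over $\ell\in\mathcal L_n$,*

$$u_n(\ell)\asymp\sum_{J:\ \Delta_J\le\eta_0n}\kappa_{|J|}\,G_n(\Delta_J).$$

The cutoff $\eta_0$ can be replaced by any smaller positive constant, by enlarging the cube. Lemma 1(i) shows that the term $J=\emptyset$ dominates whenever it is present, so

$$u_n(\ell)\asymp\kappa_0\,G_n(|\ell|-\mu n)\qquad\text{if }|\ell|\le(\mu+\eta_0)n. \tag{11}$$

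Taking $\eta_0$ small and using Lemma 1(ii) gives the order for each fixed vector of rescaled levels.

**Corollary 1.** *Let $\ell=n\eta$ with $\eta\in(0,\infty)^{2m}$ fixed, and let $j$ be the least size of a set $J$ with $\Delta_J\le0$. If $\Delta_J<0$ for some $J$ of size $j$, then $u_n(\ell)\asymp\kappa_j$. Otherwise the drift is critical, and*

$$u_n(\ell)\asymp\kappa_j\,\big(n^{-m}+n\bar F(n)\big).$$

### 3.1. The budget inequality

Fix $J$. We build the walk from several independent sequences of i.i.d. variables with law $F$. One sequence $Y=(Y_k)$, with partial sums $W_k$, is read consecutively by the climbs outside $J$. Each descent, each climb in $J$, and the stretch after $\sigma_m$ has a sequence of its own. At every step the past determines which sequence is read, and a fresh entry is taken. The resulting walk therefore has the correct law.

On $\{\sigma_m\le n\}$, let $N$ be the number of entries of $Y$ that are used. Then

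$$W_N\ge g(J)+\sum_{i\notin J}O_i,\qquad n-N\ge\sum_{i}T_i+\sum_{i\in J}T_i'. \tag{12}$$

Define the *budget*

$$H=\max_{0\le k\le n}\Big(W_k+\frac\mu2(n-k)\Big)-g(J),\qquad \tilde H=\min(H^+,n).$$

It depends on $Y$ alone. By (12), on $\{\sigma_m\le n\}$,

$$\frac\mu2\Big(\sum_iT_i+\sum_{i\in J}T_i'\Big)+\sum_{i\notin J}O_i\le H. \tag{13}$$

Stop $W$ at the first $k\le n$ for which $W_k+\mu(n-k)/2>g(J)+x$. The remaining increments sum to at least $\mu(n-k)/2$ with probability at least $c_*$. Thus

$$P(H>x)\le c_*^{-1}P(S_n>g(J)+x),\qquad E(\tilde H/n)^{2m}\le c_*^{-1}G_n(\Delta_J). \tag{14}$$

### 3.2. The upper bound

Put $\varepsilon=\eta_0/(4m(\alpha+\beta))$. Call an increment a *down-jump* if it is at most $-\varepsilon n$, and an *up-jump* if it exceeds $\varepsilon n$. Let $A^J$ be the part of $A_n(\ell)$ on which every descent contains a down-jump and exactly the climbs in $J$ contain an up-jump. Set

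$$A^{\rm res}=A_n(\ell)\setminus\bigcup_{J:\ \Delta_J\le\eta_0n}A^J.$$

On $A^{\rm res}$ one of two things happens. Either a descent covers a distance of at least $\eta_0n$ in at most $n$ steps without a down-jump, or $A^J$ occurs for some $J$ with $\Delta_J>\eta_0n$. In the second case $W_N-\mu N>\eta_0n$ by (12), and there is no up-jump among $Y_1,\dots,Y_N$. In both cases (3) applies with $x=\eta_0n$ and $y=2\varepsilon n$. Since $\kappa_m=n^{-m(\alpha+\beta-2)+o(1)}$, we get

$$P(A^{\rm res})\le Cn^{-2m(\alpha+\beta)}=o(\kappa_m^2). \tag{15}$$

Next consider a single descent, with time and position reset to 0. For $h>0$ let $T=\inf\{k:S_k\le-h\}$ and $O=-h-S_T$, and let $D$ be the index of the first down-jump. For integers $1\le j\le r\le n$ and $y\in[0,\infty]$, define $M_j=\max_{j\le k\le r}(S_j-S_k)$ and

$$I_j=[-h-S_{j-1}-y,\ -h-S_{j-1}+M_j]\cap(-\infty,-\varepsilon n]. \tag{16}$$

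This interval does not depend on $X_j$.

**Lemma 2.** *If $D=j\le T\le r$ and $O\le y$, then $X_j\in I_j$. Moreover, $EM_j^2\le4r$, and*

$$\big(E[F\{I_j\}^2]\big)^{1/2}\le Cf(-n)\min(y+\sqrt r,n).$$

*In particular, $P(D\le T\le r,\ O\le y)\le Cf(-n)\,r\min(y+\sqrt r,n)$.*

*Proof.* On the stated event, $S_j\ge-h-y$ and $S_j-M_j\le S_T\le-h$. This gives $X_j\in I_j$. Since the drift is positive, Doob's inequality gives $EM_j^2\le4r$. Regular variation gives $\sup_{x\ge\varepsilon n}f(-x)\le Cf(-n)$ and $F(-\varepsilon n)\le Cnf(-n)$. Hence $F\{I_j\}\le Cf(-n)\min(y+M_j,n)$, which proves the moment bound. The last claim follows by summing over $j$. ∎

*Proof of the upper bound in Theorem 1.* Condition on $Y$, and put

$$r=\min(n,\lfloor2H/\mu\rfloor). \tag{17}$$

By (13), on $A^J$ we have $r\ge1$, every descent and every climb in $J$ lasts at most $r$ steps, and $O_i\le H$ for $i\notin J$.

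Reveal the phases in order. The starting point of each is determined by $Y$ and the earlier phases. For $i\notin J$, Lemma 2 with $y=H$ bounds the conditional probability of the required descent by $Cf(-n)\tilde H^2$. For $i\in J$, Lemma 2 with $y=\infty$ gives $Cf(-n)rn$ for the descent, and the climb contributes at most $r\bar F(\varepsilon n)$. The product of these two bounds is at most $Cf(-n)\tilde H^2\,n\bar F(n)$. Therefore

$$P(A^J\mid Y)\le C\kappa_{|J|}(\tilde H/n)^{2m}. \tag{18}$$

Now take expectations and use (14). The term $J=\{1,\dots,m\}$ in the theorem has order $\kappa_m$, so it absorbs (15). ∎

### 3.3. The lower bound

*Proof of the lower bound in Theorem 1.* Fix $J$ with $\Delta:=\Delta_J\le\eta_0n$. Put $K_1=\mu+2$ and $\delta=(1\wedge\eta_0)/(40mK_1)$. For an integer $1\le r\le\delta n$, set $n_r=n-2mr$. Let $\mathcal W_r$ be the event that

- $W_{n_r}>g(J)+m(r+d_n)$;
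- for every $k\le n_r$ we have $Y_k\ge-d_n$, and $Y_k\le d_n$ whenever $W_k>2\eta_0n$.

*Step 1: the probability of $\mathcal W_r$.* We claim that, for some constant $K_2\ge2/\delta$,

$$P(\mathcal W_r)\ge c\,\nu_n(\Delta+K_2r). \tag{19}$$

The first requirement reads $W_{n_r}-\mu n_r>x$, where

$$x=\Delta+(2\mu+1)mr+md_n\le1.1\,\eta_0n.$$

By (4), $P(\mathcal W_r)\ge c\bar\Phi(x/\sqrt{n_r})$ whenever $x\le K\sqrt{n_r\log n_r}$.

Next put $x'=x\vee\sqrt n$. For $k\le\delta n$, consider the event that $Y_k-\mu\in(x',1.2x']$ and that the other $n_r-1$ entries are bounded by $d_n$ in absolute value, have a nonnegative centered sum, and have all centered partial sums at most $\delta n$. These events are disjoint. Each has probability at least $c\bar F(x')$, by the central limit theorem and Kolmogorov's inequality. Each is contained in $\mathcal W_r$, because

$$W_k\le(\mu+1)\delta n+1.32\,\eta_0n\le2\eta_0n.$$

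Together the two bounds give $P(\mathcal W_r)\ge c\nu_{n_r}(x)$. Since $x\le Cn$, we have $x/\sqrt{n_r}\le(x+Cr)/\sqrt n$. Now (5) and monotonicity give (19).

*Step 2: the other phases.* Let $B_r$ be the part of $\mathcal W_r$ on which the following hold.

(a) $T_1=r$, and every other descent and every climb in $J$ lasts at most $r$ steps.

(b) Before the last step of any phase mentioned in (a), the walk stays within $K_1r$ of the point where that phase began.

(c) $O_i\le r$ for $i\notin J$. For $i\in J$, $O_i\le n$ and $S_{\sigma_i}\le b_i+n$.

A climb outside $J$ ends at an index $k$ with $W_k>2\eta_0n$. If $k\le n_r$, it therefore overshoots its level by at most $d_n$. By induction, each such climb ends when $W$ passes a level no higher than $g(J)+m(r+d_n)$, and this happens by index $n_r$. Thus $\sigma_m\le n_r+2mr=n$ on $B_r$.

The same induction shows that, as long as the earlier phases obey (a)–(c), each phase in (a) starts at a distance between $\eta_0n$ and $(2\eta_1+1)n$ from its target.

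Prescribe the length of such a phase. By Kolmogorov's inequality, (b) has probability at least $3/4$. It prevents the phase from ending early, because $K_1r\le\eta_0n/40$. The last step must then fall in a given interval, at a distance of order $n$ from the origin. This has probability at least $crf(-n)$ for a descent with $i\notin J$, at least $cnf(-n)$ for a descent with $i\in J$, and at least $c\bar F(n)$ for a climb in $J$. There are $r^{m+|J|-1}$ choices of lengths. Hence

$$P(B_r)\ge c\,\kappa_{|J|}\,n^{-2m}r^{2m-1}\nu_n(\Delta+K_2r). \tag{20}$$

*Step 3: summation.* The events $B_r$ are disjoint, since $T_1=r$ on $B_r$. By (5),

$$\int_{K_2(r-1)}^{K_2r}t^{2m-1}\nu_n(\Delta+t)\,dt\le Cr^{2m-1}\nu_n(\Delta+K_2r).$$

For $1\le r\le\delta n$ these ranges of integration cover $[0,n]$. Summing (20) and using (6) and (10), we obtain $u_n(\ell)\ge c\kappa_{|J|}G_n(\Delta_J)$. There are at most $2^m$ sets $J$, so the proof is complete. ∎

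### 3.4. The critical constant

Let $h_i=a_i+b_{i-1}$, with $b_0=0$, be the nominal depth of the $i$th descent.

**Theorem 2.** *Let $m<\alpha-1$. Suppose that $\ell\in\mathcal L_n$ varies with $n$ so that $(|\ell|-\mu n)/\sqrt n\to z\in\mathbb R$. Then, with $\xi$ standard normal,*

$$u_n(\ell)\sim\frac{E[((\xi-z)^+)^{2m}]}{(2m)!\,\mu^m}\prod_{i=1}^m nf(-h_i).$$

*For $z=0$ the constant in front of the product is $1/(2\,m!\,(2\mu)^m)$.*

*Proof.* The product has order $\kappa_0n^{-m}$. By (15) and (18), the events $A^{\rm res}$ and $A^J$ with $J\neq\emptyset$ contribute $O(\kappa_1)=o(\kappa_0n^{-m})$. So take $J=\emptyset$, and define

$$U_n=\frac{P(A^\emptyset\mid Y)}{\prod_inf(-h_i)},\qquad \zeta_n=\frac{W_n-|\ell|}{\sqrt n},\qquad \phi(x)=\frac{(x^+)^{2m}}{(2m)!\,\mu^m}.$$

By (18), $U_n\le C(\tilde H/\sqrt n)^{2m}$. These bounds are uniformly integrable, by (2) and (14), because (8) and (9) give $n^m\Pi_n(|\ell|-\mu n)\to0$. Also, $\zeta_n$ converges in law to $\xi-z$. It is therefore enough to show that $U_n-\phi(\zeta_n)\to0$ in probability.

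We start with one descent. For fixed $t,y>0$, uniformly in $h\in[h_i,h_i+d_n]$,

$$P(D\le T\le t\sqrt n,\ O\le y\sqrt n)\sim t\,y\,nf(-h_i). \tag{21}$$

For the lower bound, sum over $j\le t\sqrt n$ the paths that stay within $n^{3/4}$ of 0 before step $j$ and then land in $[-h-y\sqrt n,-h]$. For the upper bound, apply Lemma 2 and sum $E[F\{I_j\}]$ over $j$. The interval $I_j$ has length at most $y\sqrt n+M_j$, and $EM_j=O(n^{1/4})$. The density on $I_j$ is always at most $Cf(-h_i)$. It is $(1+o(1))f(-h_i)$ on the event $\{|S_{j-1}|+M_j\le n^{3/4}\}$, whose probability tends to 1 uniformly in $j$. This proves (21).

Now fix $K$, and call $Y$ *good* if $|\zeta_n|\le K$, $H\le K\sqrt n$,

$$\max_{k\le n}|Y_k|\le d_n,\qquad\text{and}\qquad \max_{k\le n^{2/3}}|W_n-W_{n-k}-\mu k|\le n^{2/5}.$$

The probability that $Y$ is good tends to 1 as $n\to\infty$ and then $K\to\infty$.

If $Y$ is good and the undershoots are $O(\sqrt n)$, the first $m-1$ climbs use at most $n$ entries of $Y$ and overshoot by at most $d_n$. We may therefore apply (21) to the descents in turn. Consider the conditional law of $(T_i/\sqrt n,O_i/\sqrt n)_{i\le m}$, restricted to the event that each descent contains a down-jump, and divided by $\prod_i nf(-h_i)$. It converges to Lebesgue measure on every bounded rectangle of $[0,\infty)^{2m}$, uniformly over good $Y$.

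If $\sigma_m\le n$, then (12) and the definition of $H$ give $n-N\le2H/\mu=O(\sqrt n)$. For good $Y$, (12) then gives

$$\sum_i(\mu T_i+O_i)\le\zeta_n\sqrt n+n^{2/5}.$$

Conversely, suppose that this sum is at most $(\zeta_n-2\theta)\sqrt n$ for a fixed $\theta>0$. With $k=\sum_iT_i+\lfloor\theta\sqrt n/\mu\rfloor$, we have $W_{n-k}>|\ell|+\sum_iO_i+md_n$. So the climbs use at most $n-k$ entries, and $\sigma_m\le n-\lfloor\theta\sqrt n/\mu\rfloor$. Then $S_n>b_m$ with conditional probability $1-o(1)$.

The simplex $\{(t_i,y_i)_{i\le m}\ge0:\sum_i(\mu t_i+y_i)\le x\}$ has volume $\phi(x)$. Letting $\theta\to0$ shows that $U_n-\phi(\zeta_n)\to0$ uniformly over good $Y$, as required. The value at $z=0$ follows from $E[(\xi^+)^{2m}]=(2m)!/(2^{m+1}m!)$. ∎

## 4. A lower bound for threshold samplers

Let $Q$ be a law for $(X_1,\dots,X_n)$, and let $q$ be the density, with respect to $P$, of its absolutely continuous part. The importance sampling estimator $\mathbf 1(A_n(\ell))/q$ has relative second moment

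$$R_n(Q,\ell)=\frac{E[q^{-1};A_n(\ell)]}{u_n(\ell)^2}\in[1,\infty].$$

By the Cauchy–Schwarz inequality,

$$R_n(Q,\ell)\ge\frac{(P(B)/u_n(\ell))^2}{Q(B)}\qquad\text{for every }B\subset A_n(\ell)\text{ with }P(B)>0. \tag{22}$$

We call $Q$ a *threshold sampler* with constant $\Lambda$ if, given the past, each $X_k$ has a density $q_k(x)f(x)$ such that

$$q_k(x)\le\Lambda\,(1+q_k(x'))\qquad\text{for all }x'<x<0. \tag{23}$$

The function $q_k$ may depend on $n$, $\ell$, and the whole past. Condition (23) says that a sampler which favors a negative increment must also favor more negative ones. Positive increments are unrestricted.

Any mixture of $F$ conditioned on half-lines satisfies (23) with $\Lambda=1/\bar F(0)$. Indeed, left half-lines contribute a nonincreasing function to $q_k$, and right half-lines contribute at most $1/\bar F(0)$ on the negative axis. This covers the family behind Algorithm 3 of Blanchet and Liu (2008), for every choice of parameters.

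Condition (23) also holds for mixtures of $P$ with $P$ conditioned on having at least prescribed numbers of large upward and downward increments, as in Chen *et al.* (2019). There $q_k$ is nonincreasing on the negative axis.

**Theorem 3.** *Let $\ell\in\mathcal L_n$ satisfy $|\ell|=\mu n-w$, where $w\ge0$ and $w+\sqrt n\ge w_n$. Every threshold sampler with constant $\Lambda$ satisfies*

$$R_n(Q,\ell)\ge c\Big(\frac{n}{w+\sqrt n}\Big)^m,$$

*where $c$ depends on $Q$ only through $\Lambda$. In particular, $R_n(Q,\ell)\ge cn^{m/2}$ if $m<\alpha-1$ and $|\ell|=\mu n$. For the probability (1) with $\mu=\eta_-+\eta_+$, the bound is $c\sqrt n$.*

*Proof.* Put $s=w+\sqrt n$. Since $R_n\ge1$, we may assume that $s/n$ is below a small constant. By (11) and Lemma 1(ii), $u_n(\ell)\asymp\kappa_0(s/n)^{2m}$.

Consider the events $B_r$ of Section 3.3 with $J=\emptyset$ and $r\le s/K_2$. For these, $\nu_n(-w+K_2r)\ge\bar\Phi(1)$. Given $B_r$, the event $A_n(\ell)$ has probability at least $c_*$. So (20) gives

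$$P\Big(A_n(\ell)\cap\bigcup_{r\le s/K_2}B_r\Big)\ge c\,\kappa_0(s/n)^{2m}\ge c\,u_n(\ell).$$

Let $L=(-\infty,-\eta_0n/2]$. On each of these events, the first $m$ increments that lie in $L$ are the last steps of the $m$ descents. The $i$th of them differs from $-h_i$ by at most $d_n+(K_1+1)r$. It therefore lies in the window

$$L_i=[-h_i-K_3s,\,-h_i+K_3s]\subset L$$

for a constant $K_3$. Let $B$ be the part of $A_n(\ell)$ on which the first $m$ increments in $L$ belong to $L_1,\dots,L_m$, in this order. We have shown that $P(B)\ge cu_n(\ell)$.

Let $Q_k$ be the conditional law of $X_k$ under $Q$, given the past. Integrate (23) against $F(dx)F(dx')$ over $x\in L_i$ and $x'<\min L_i$. Since $F\{L_i\}\le C(s/n)F(\min L_i)$, we obtain

$$Q_k(L_i)\le C\,\frac sn\,\big(F\{L\}+Q_k(L)\big).$$

Let $\chi_i$ be the time of the $i$th increment in $L$, with $\chi_0=0$. Sum the last inequality over $\chi_{i-1}<k\le\chi_i\wedge n$, and take the $Q$-expectation given the past at time $\chi_{i-1}$. The left-hand side becomes the conditional probability that $\chi_i\le n$ and $X_{\chi_i}\in L_i$. The right-hand side is at most $C(s/n)(nF\{L\}+1)\le Cs/n$. Hence $Q(B)\le(Cs/n)^m$, and (22) completes the proof. ∎

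## 5. One change of measure for all levels

We now drop all restrictions on the form of $Q$, and require instead that the same $Q$ be used for every $\ell\in\mathcal L_n$. This is the situation when one set of simulated paths serves many barriers and strikes. It also arises when a sampler is designed from jump counts and rough thresholds alone. Define

$$\mathcal R_n=\inf_Q\ \sup_{\ell\in\mathcal L_n}R_n(Q,\ell).$$

**Theorem 4.** *Suppose that $2m\eta_0<\mu<2m\eta_1$. Then*

$$\mathcal R_n\asymp\begin{cases}n^{m-1/2}(\log n)^{m+1/2},&m<\alpha-1,\\[2pt] (n\bar F(n))^{-1+1/(2m)},&m>\alpha-1.\end{cases}$$

*Proof.* In the notation of Lemma 1(iv), both expressions have the order of

$$\mathcal M_n=(n/\omega_n)^{2m-1}\,\Omega_n/\omega_n.$$

We use a covering argument for the upper bound and a packing argument for the lower bound.

*Upper bound.* For $\ell\in\mathcal L_n$ put $d(\ell)=\min_J|\Delta_J(\ell)|$. If $d(\ell)\le4m\Omega_n$, let $s=\omega_n$. Otherwise, let $s$ be the largest number of the form $2^k\omega_n$, $k\ge0$, that does not exceed $\min(d(\ell),\eta_0n)/(4m)$. Obtain $\ell'$ by rounding each coordinate of $\ell$ down to the grid $\eta_0n+s\mathbb Z$. Then $\ell'\in\mathcal L_n$, $A_n(\ell)\subset A_n(\ell')$, and

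$$0\le\Delta_J(\ell)-\Delta_J(\ell')\le2ms\le\eta_0n/2\qquad\text{for all }J.$$

By Lemma 1(iv), $G_n(\Delta_J(\ell'))\le CG_n(\Delta_J(\ell))$. Apply Theorem 1 with cutoff $\eta_0/2$ at $\ell'$ and with cutoff $\eta_0$ at $\ell$. This gives $u_n(\ell')\le Cu_n(\ell)$.

Let $\mathcal N$ be the set of all points $\ell'$ obtained in this way. Those from the first case lie within $C\Omega_n$ of one of finitely many hyperplanes $\{\Delta_J=0\}$, so there are at most $C\mathcal M_n$ of them. In the second case, either $s\ge cn$ or $\ell'$ lies within $Cs$ of such a hyperplane. This gives at most $C(n/s)^{2m-1}$ points for each $s$. Summing over $s=2^k\omega_n$, we find that $|\mathcal N|\le C\mathcal M_n$.

Take

$$Q=\frac1{|\mathcal N|}\sum_{\ell'\in\mathcal N}P(\,\cdot\mid A_n(\ell')).$$

On $A_n(\ell)$ we have $q^{-1}\le|\mathcal N|u_n(\ell')$. Hence $R_n(Q,\ell)\le C\mathcal M_n$.

*Lower bound.* Let $\tau_i^0,\sigma_i^0$, $i\ge1$, be the passage times of Section 3 when all $a_i$ and $b_i$ equal $\eta_0n$. Call $[\tau_i^0,\sigma_i^0)$ a *low* interval and $[\sigma_i^0,\tau_{i+1}^0)$ a *high* interval. In the definition of $A_n(\ell)$, each $s_i$ must lie in a low interval and each $t_i$ in a high one.

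On $E_n=\{\sigma_m^0\le n<\tau_{m+1}^0\}$, exactly $2m$ intervals meet $[0,n]$. On this event define $V\in\mathbb R^{2m}$ as follows. The coordinate $V_{2i-1}$ is minus the minimum of the walk over the $i$th low interval. For $i<m$, the coordinate $V_{2i}$ is its maximum over the $i$th high interval. Finally, $V_{2m}=S_n$. Up to a null set,

$$A_n(\ell)\cap E_n=E_n\cap\{V>\ell\text{ coordinatewise}\}. \tag{24}$$

We claim that, if $|\ell|=\mu n+o(n)$, then

$$P(A_n(\ell)\setminus E_n)=o(u_n(\ell)). \tag{25}$$

On this event at least $2m+2$ intervals meet $[0,n]$. The times $s_i,t_i$ occupy $2m$ of them, with alternating types, beginning with a low interval and ending with the last one. So the unoccupied intervals come in runs of even length, and two consecutive ones can be added. Hence $A_n(\tilde\ell)$ occurs for one of the $2m$ vectors $\tilde\ell$ obtained by inserting the pair $(\eta_0n,\eta_0n)$ before a coordinate of $\ell$.

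Since $|\tilde\ell|-\mu n>\eta_0n$, the term $J=\emptyset$ is absent when Theorem 1 is applied to $\tilde\ell$, with $m+1$ in place of $m$. Thus $u_n(\tilde\ell)\le Cn^2f(-n)\kappa_1=o(\kappa_1)$. On the other hand, $u_n(\ell)\ge c\kappa_1$ by (11) and Lemma 1(i). This proves (25).

Now let $s=K\omega_n$, with $K$ a large constant. Consider the points $\ell$ with all coordinates in $\mu n/(2m)+s\mathbb Z$ and with $\ell+[0,s]^{2m}\subset\mathcal L_n$. Let $\mathcal P$ consist of those for which $\Delta=|\ell|-\mu n$ satisfies

$$\frac{c_1}4\le\frac{\Delta}{\sqrt{n\log n}}\le\frac{c_1}2\quad\text{if }m<\alpha-1,\qquad\qquad \Delta=-s\quad\text{if }m>\alpha-1.$$

Because $2m\eta_0<\mu<2m\eta_1$, each admissible value of $\Delta$ in $s\mathbb Z$ is taken by at least $c(n/s)^{2m-1}$ points. So $|\mathcal P|\ge c_K\mathcal M_n$ for some $c_K>0$.

Let $e_i$ be the coordinate vectors. By (11) and Lemma 1(ii)–(iii), for $\ell\in\mathcal P$,

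$$\frac{u_n(\ell+se_i)}{u_n(\ell)}\le\begin{cases}Ce^{-c_1K/4},&m<\alpha-1,\\ CK^{-2m},&m>\alpha-1,\end{cases}$$

where $C$ does not depend on $K$. Choose $K$ so that these ratios are at most $1/(8m)$.

The events $B(\ell)=E_n\cap\{V\in\ell+(0,s]^{2m}\}$, $\ell\in\mathcal P$, are disjoint, and $B(\ell)\subset A_n(\ell)$. By (24) and (25),

$$P(B(\ell))\ge(1-o(1))u_n(\ell)-\sum_{i=1}^{2m}u_n(\ell+se_i)\ge\tfrac12u_n(\ell).$$

For any $Q$, some $\ell\in\mathcal P$ has $Q(B(\ell))\le1/|\mathcal P|$. Then (22) gives $R_n(Q,\ell)\ge|\mathcal P|/4$. ∎

**Remark 1.** If the cube meets none of the hyperplanes $\{\Delta_J=0\}$, then $d(\ell)\ge cn$, and the covering argument gives $\mathcal R_n=O(1)$. The growth in Theorem 4 is thus caused by the critical levels. The measure used for the upper bound serves to show that the lower bound is sharp. We do not propose it as an algorithm.

**Remark 2.** The lower bounds in Theorems 3 and 4 apply to sample size as well as to second moments. Each proof finds levels $\ell$ and an event $B\subset A_n(\ell)$ with $P(B)\ge cu_n(\ell)$ and $Q(B)\le C/R$, where $R$ is the stated bound. With $o(R)$ replications, $B$ is missed with probability $1-o(1)$. By Markov's inequality, the sample mean is then below $(1-c/2)u_n(\ell)$ with probability bounded away from 0.

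## 6. A strongly efficient algorithm

The preceding results suggest aiming each down-jump at a bounded window that depends on the exact levels. The proof of (18) identifies this window, and we now turn that proof into a sampler.

Let $\ell=n\eta$ with $\eta\in(0,\infty)^{2m}$ fixed. Choose the cube so that it contains $\ell$, with $\eta_0$ so small that $\Delta_J\le\eta_0n$ only if $\Delta_J\le0$. Then

$$u_n(\ell)=P(A^{\rm res})+\sum_{J:\ \Delta_J\le0}P(A^J).$$

Large budgets must be oversampled. For this purpose, define

$$\psi(x)=\sum_{l\ge0:\ 2^l\le n}2^{2ml}\,\mathbf 1(x>2^l),\qquad q_Y=\frac12+\frac1{2n}\sum_{k=1}^n\frac{\psi(Y_k)}{E\psi(X)}.$$

**Algorithm 1.** A set $J$ with $\Delta_J\le0$ is given. The output is $Z_J$.

(i) Draw $Y_1,\dots,Y_n$ independently from $F$. With probability $1/2$, pick $l\ge0$ with $2^l\le n$ with probability proportional to $2^{2ml}\bar F(2^l)$, and redraw one uniformly chosen entry conditionally on exceeding $2^l$. Set $Z=1/q_Y$. Compute $H$, and compute $r$ from (17). **If** $r<1$, **return** 0. Start an empty path at 0.

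(ii) **For** $i=1,\dots,m$, perform the following two steps.

&emsp;(a) *Descent.* Let $h$ be the current position plus $a_i$. Let $y=H$ if $i\notin J$, and $y=\infty$ otherwise. Pick $j$ uniformly from $\{1,\dots,r\}$. Draw from $F$ all entries but the $j$th of a block of length $r$, and compute $I_j$ from (16). **If** $F\{I_j\}=0$, **return** 0. Draw the $j$th entry from $F$ conditioned on $I_j$, and update $Z\leftarrow Z\,rF\{I_j\}$. **Return** 0 unless the block satisfies $D=j\le T\le r$ and $O\le y$. Append its first $T$ entries to the path.

&emsp;(b) *Climb.* **If** $i\notin J$, append unused entries of $Y$, in order, until the path exceeds $b_i$, and **return** 0 if they run out. **If** $i\in J$, pick $j$ uniformly from $\{1,\dots,r\}$, and draw a block of length $r$ from $F$ with its $j$th entry conditioned to exceed $\varepsilon n$. Update $Z\leftarrow Z\,r\bar F(\varepsilon n)$. **Return** 0 unless that entry is the first up-jump of the block and the climb ends at an index in $[j,r]$. Append the block up to that index.

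(iii) **If** the path has more than $n$ steps, **return** 0. Otherwise complete it to $n$ steps with independent draws from $F$, and **return** $Z\,\mathbf 1(A^J)$.

Let $Z_{\rm res}$ be the indicator of $A^{\rm res}$ for one path drawn from $P$, and set

$$Z^*=Z_{\rm res}+\sum_{J:\ \Delta_J\le0}Z_J.$$

We count arithmetic, evaluations of $F$ and $\psi$, and draws from $F$ conditioned on an interval as elementary operations.

**Theorem 5.** *For every fixed $m$ and $\eta\in(0,\infty)^{2m}$, the estimator $Z^*$ is unbiased for $u_n(n\eta)$, requires $O(n)$ elementary operations, and is strongly efficient.*

*Proof.* There are at most $2^m$ sets $J$, and each uses at most $2m+2$ blocks of length at most $n$. This gives the cost.

The vector produced in step (i) has density $q_Y$ with respect to its nominal law. By Lemma 2, the event $\{D=j\le T\le r,\ O\le y\}$ forces the $j$th entry into $I_j$. Averaging over $j$, the weighted block of step (ii)(a) therefore reproduces the nominal law restricted to $\{D\le T\le r,\ O\le y\}$. Likewise, for $i\in J$, step (ii)(b) reproduces the nominal law restricted to climbs that contain an up-jump and last at most $r$ steps. By (13), all these restrictions hold on $A^J$. Hence $Z_J$ has mean $P(A^J)$, and $Z^*$ is unbiased.

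Write $E^Q$ for expectation under the algorithm. Lemma 2 bounds the conditional second moment of each factor $rF\{I_j\}$. Multiplying these bounds as in the proof of (18), we obtain

$$E^QZ_J^2\le C\,\kappa_{|J|}^2\,n^{-4m}\,E[\tilde H^{4m}/q_Y]. \tag{26}$$

If $\Delta_J<0$, then $\Delta_J/n$ is a negative constant, and $G_n(\Delta_J)\asymp1$. Since $q_Y\ge1/2$, (26) and Theorem 1 give $E^QZ_J^2\le Cu_n(\ell)^2$.

Now let $\Delta_J=0$. By Theorem 1 and Lemma 1(ii), $u_n(\ell)\ge c\kappa_{|J|}(w_n/n)^{2m}$. So it is enough to prove that

$$E[\tilde H^{4m}/q_Y]\le Cw_n^{4m}. \tag{27}$$

We have $\psi(x)\asymp\min(x,n)^{2m}$ for $x>1$. Hence $nE\psi(X)$ is $O(n)$ if $2m<\alpha$. It is $n^{1+o(1)}$ if $2m=\alpha$, in which case $m\ge2$. It is $O(n^{2m+1}\bar F(n))$ if $2m>\alpha$. In every case $nE\psi(X)\le Cw_n^{2m}$.

Put $Y^*=\max_{k\le n}Y_k$ and $K=4m+2$, and split the expectation in (27) into three parts.

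The event $\{H\le K\sqrt n\}$ contributes at most $Cn^{2m}\le Cw_n^{4m}$.

On $\{K\sqrt n<H\le KY^*\}$ we have

$$\frac1{q_Y}\le\frac{2nE\psi(X)}{\psi(Y^*)}\le\frac{Cw_n^{2m}}{\tilde H^{2m}}.$$

By (14) and Lemma 1(ii), this event contributes at most $Cw_n^{2m}E\tilde H^{2m}\le Cw_n^{4m}$.

It remains to consider $\{H>K\max(\sqrt n,Y^*)\}$. Since $g(J)=\mu n$, we have $H\le\max_{0\le k\le n}(W_k-\mu k)$. Hence (3) gives

$$P(x<H\le2x,\ H>KY^*)\le C(n/x^2)^{2m+1}.$$

Multiply by $2(2x)^{4m}$ and sum over $x=2^l\sqrt n$, $l\ge0$. The result is at most $Cn^{2m}$, which proves (27).

Finally, $EZ_{\rm res}^2=P(A^{\rm res})=o(u_n(\ell)^2)$ by (15), since $u_n(\ell)\ge c\kappa_m$. As $Z^*$ has a bounded number of terms, its second moment is $O(u_n(\ell)^2)$. ∎
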